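# Guarding a Convex Target When Only $k$ Defenders May Move at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of faster defenders guards a closed convex target with nonempty interior in $\mathbb R^n$ against one attacker of unit speed, under simple motion and point capture. Only $k$ defenders may move at each instant, but the team may change them freely. We prove that if every defender has speed at least $\sqrt2$, this freedom gains nothing: the value equals that of the best fixed coalition of $k$ defenders. For a half-space this gives the barrier explicitly. The constant $\sqrt2$ is sharp for $k=1$. We then determine what the restriction costs in speed. For $k<n$, some $k$ defenders do at least as well as the whole team once each speed $v>1$ is raised to the $w>v$ satisfying
$$(w^2-v^2)(w^2-1)=\frac{n-k}{k(n-1)}\,v^2 .$$
No smaller $w$ suffices in general for fixed coalitions. If $k=1$ or $v\ge\sqrt2$, none suffices with switching either.

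## I. Introduction

Reach-avoid differential games ask whether defenders can intercept an attacker before it enters a target [1]. For faster defenders with simple motion, the answer is read from the *attack subspace* (AS), the set of points that the attacker reaches no later than every defender.

Yan, Shi and Zhong [2] used the AS to solve the game in which two defenders guard a half-space of $\mathbb R^n$. Their solution distinguishes effective defenders from those whose motion is irrelevant, and it keeps the number of defenders at two while the dimension is arbitrary. This suggests a question. Suppose that many defenders are deployed but only two, or more generally $k$, can be driven at once, for instance because operators or control channels are scarce. Do the barriers of the small games still decide the outcome, and how much does the team lose?

Later work concerns teams whose members may all move. Convex targets are treated in [3], [4], and confinement of the attacker near its initial AS in [5]. Yan *et al.* [6] showed that three defenders of a winning team suffice in $\mathbb R^3$. The closest result is due to Zhao and Ji [7]. For a convex target in $\mathbb R^n$, a fixed coalition of at most $n$ defenders secures the value of the team, and no speed ratio lowers this number. This settles our game for $k\ge n$ and shows that the restriction matters for $k<n$. Strategies that change the active pursuers have been designed for games without a target, notably relay pursuit [8] and the switching rules of [9]. We know of no earlier solution of the guarding game with switching for $k<n$.

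The AS argument does not solve this game. If the whole team wins, every straight run of the attacker is stopped by one suitably chosen defender. The attacker must therefore steer in feedback and stay ahead of all coalitions at once, although their optimal target points differ.

There are two main contributions.

1. For defenders at least $\sqrt2$ times as fast as the attacker, we find the value and the winning subspaces for all $n$ and $k$, with unequal speeds allowed (Theorem 1). For $k=2$, equal speeds and a half-space, the barrier is exactly the lower envelope of the barriers of [2]. Slower defenders can profit from switching (Theorem 2).
2. We find the sharp exchange rate between speed and the size of a fixed coalition for every $k<n$ (Theorem 3). This extends the bound of [7] to all smaller coalitions. For example, if defenders twice as fast as the attacker win, then two of them win with $6.8\%$ more speed, in every dimension.

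The proofs borrow parallel pursuit [10], extremal shift [11], Danskin's theorem [12], and the idea of Henk's generalization of Jung's inequality [13]. The constant in Theorem 3 is the one in Henk's inequality. For its role in core-sets and dimension-free convexity, see [14], [15].

Section II formulates the game, and Section III reduces coalitions to single balls. Section IV constructs the barrier, and Section V proves the exchange rate. Section VI gives an example, and Section VII concludes.

## II. Problem Description

An attacker $P_A$ and defenders $P_{D_i}$, $i\in I=\{1,\dots,m\}$, move in $\mathbb R^n$, $n\ge2$, according to
$$\dot x_A=a,\qquad \dot x_{D_i}=v_i\,d_i. \tag{1}$$
The controls $a,d_i$ are measurable, with values in the closed unit ball $\mathcal U$. The joint state is $X=(x_A,x_{D_1},\dots,x_{D_m})$, with initial value $X^0$.

Capture occurs when $x_A=x_{D_i}$ for some $i$. The attacker wins if it reaches the target $\Omega$ uncaptured. The defenders win if they capture it outside $\Omega$.

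Fix an integer $1\le k\le m$. In the *relay game*, at most $k$ of the vectors $d_i(t)$ are nonzero at each time. This implies the weaker constraint
$$\textstyle\sum_{i\in I}\|d_i\|\le k, \tag{2}$$
which describes a shared speed budget. Our defender strategies obey the relay constraint, and our attacker strategies succeed against all controls obeying (2). The results therefore hold for both models.

### A. Information Structure, Strategy and Payoff

As in [2], the defenders use non-anticipative strategies and may observe the attacker's current input. The payoff is
$$J=\inf_t\operatorname{dist}(x_A(t),\Omega),$$
where $t$ ranges up to termination. The *value* is the supremum over defender strategies of the infimum of $J$ over attacker controls.

Our attacker will only sample the state periodically and hold its heading between samples. Against a non-anticipative strategy, such a rule determines a control by induction over the sampling intervals.

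### B. Assumptions and Notations

The following assumptions hold throughout.

**Assumption 1.** The target $\Omega$ is closed and convex, with nonempty interior.

**Assumption 2.** $x_A^0\notin\Omega$, and $x_A^0\ne x_{D_i}^0$ for all $i$.

**Assumption 3.** The speed ratios $\alpha_i=1/v_i$ lie in $(0,1)$.

For a nonempty coalition $S\subseteq I$, define
$$g_i(z)=\|z-x_A\|^2-\alpha_i^2\|z-x_{D_i}\|^2,\qquad \mathcal R_S=\{z: g_i(z)\le0\text{ for all }i\in S\}.$$
The closed AS $\mathcal R_S$ is an intersection of Apollonius balls. It contains $x_A$, which is an interior point before capture. For a nonempty closed convex set $C$, put
$$V_k(X;C)=\max_{|S|=k}\operatorname{dist}(\mathcal R_S,C).$$
We abbreviate $V_k=V_k(X^0;\Omega)$. The value of the unrestricted game is $V_m$ [7, Lemma 2].

We write $\rho=\operatorname{dist}(\cdot,C)$. This function is convex, and outside $C$ it is continuously differentiable with $\|\nabla\rho\|=1$. Finally, for $k<N$, let
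$$\kappa_{N,k}=\frac{N-k}{k(N-1)} .$$

### C. Problems

**Problem 1 (Games of kind and degree).** Which side wins the relay game, and what is its value?

**Problem 2 (Speed versus number).** How much faster must the defenders be for $k$ of them to match the whole team?

## III. Simplification by Weighted Attack Subspaces

Let $\Lambda_k$ be the compact set of probability vectors on $I$ with at most $k$ nonzero entries. For a probability vector $\lambda$, write
$$G_\lambda(z)=\sum_i\lambda_ig_i(z)=b_\lambda\big(\|z-\theta_\lambda\|^2-\delta_\lambda^2\big),\qquad b_\lambda=1-\sum_i\lambda_i\alpha_i^2>0 .$$
The ball $\mathcal R_\lambda=\{G_\lambda\le0\}$ has radius $\delta_\lambda\geq0$ and contains $\mathcal R_S$ whenever $\operatorname{supp}\lambda\subseteq S$. Set $W_\lambda=\rho(\theta_\lambda)-\delta_\lambda$.

**Lemma 1 (Weighted AS).** The function $V_k(\cdot\,;C)$ is continuous, and
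$$V_k(X;C)=\max_{\lambda\in\Lambda_k}\max\{W_\lambda(X),0\}. \tag{3}$$
Suppose that the attacker is uncaptured and $W_\lambda>0$. Then $\mathcal R_\lambda$ has a unique point $p$ nearest to $C$, and $\nabla G_\lambda(p)$ is a negative multiple of $\nabla\rho(p)$. Along (1),
$$b_\lambda\delta_\lambda\dot W_\lambda=\sum_i\lambda_i\alpha_i(p-x_{D_i})\cdot d_i-(p-x_A)\cdot a. \tag{4}$$

*Proof:* We have $\max\{W_\lambda,0\}=\operatorname{dist}(\mathcal R_\lambda,C)$, so the inclusion above gives "$\ge$" in (3). At a captured state both sides equal $\rho(x_A)$.

At an uncaptured state, suppose that $\rho$ has a positive minimum on $\mathcal R_S$, attained at $p$. Since $x_A$ is a Slater point, the Karush–Kuhn–Tucker (KKT) conditions hold. They give a probability vector $\lambda$ supported in $S$ such that $G_\lambda(p)=0$ and $\nabla G_\lambda(p)$ is a negative multiple of $\nabla\rho(p)$. Then $p$ also minimizes $\rho$ on $\mathcal R_\lambda$. This proves (3), and continuity follows.

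If $W_\lambda>0$, the nearest point is $p=\theta_\lambda-\delta_\lambda\nabla\rho(\theta_\lambda)$, and $\nabla\rho(p)=\nabla\rho(\theta_\lambda)$. Differentiating both expressions for $G_\lambda(z)$ in time at the fixed point $z=p$ gives (4). ∎

The next fact is classical [10]. Its proof is included for completeness.

**Lemma 2 (Fixed coalition).** A coalition $S$ can force capture in finite time while keeping the attacker in the initial set $\mathcal R_S$.

*Proof:* For $i\in S$, write $x_A^0-x_{D_i}^0=\ell u$ with $\ell>0$ and $\|u\|=1$. Let $\dot x_{D_i}=a+\mu u$, where $\mu\ge v_i-1$ is the positive root of $\|a+\mu u\|=v_i$. Then $x_A-x_{D_i}=(\ell-\int_0^t\mu)u$, so capture occurs in finite time.

The point $z=x_A^0+\ell a/\mu$ satisfies $\|z-x_{D_i}^0\|=v_i\ell/\mu\ge v_i\|z-x_A^0\|$. It therefore lies in the initial ball $\mathcal R_{\{i\}}$. Until capture, $x_A(t)=x_A^0+\int_0^t(\mu/\ell)(z-x_A^0)$ is a convex combination of such points and $x_A^0$. ∎

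Both of our extremal examples use the following deployment. Let $\mathcal T=\{z:z_n=0\}$.

**Lemma 3 (Simplex deployment).** Let $k<m=N\le n$. Let $u_1,\dots,u_N\in\mathcal T$ be unit vectors forming a regular simplex centered at $0$. Take $x_A=e_n$, $x_{D_i}=bu_i$, and a common speed $v=\sqrt{1+s}$. For $|S|=k$, let $\lambda$ be uniform on $S$ and put $p_S=-\frac{b}{ks}\sum_{i\in S}u_i$. Then, with $\kappa=\kappa_{N,k}$,
$$\|p_S\|^2=\kappa b^2/s^2,\qquad v^2g_i(p_S)=s+1-b^2(1+\kappa/s)\quad(i\in S), \tag{5}$$
and $p_S$ is the unique minimizer of $G_\lambda$ on $\mathcal T$.

*Proof:* On $\mathcal T$,
$$v^2g_i(z)=s\|z\|^2+2b\,u_i\cdot z+s+1-b^2. \tag{6}$$
Since $u_i\cdot u_j=-1/(N-1)$ for $i\ne j$, the mean $\bar u$ over $S$ satisfies $u_i\cdot\bar u=\|\bar u\|^2=\kappa$ for $i\in S$. Substitution gives the claims. ∎

## IV. Barrier and Winning Subspaces

This section addresses Problem 1. We show that, against sufficiently fast defenders, the attacker can approach the target while keeping $V_k$ from increasing.

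### A. Preliminaries

The argument rests on two estimates whose constants match.

**Lemma 4 (Chord bound).** Let $\|e\|=1$, $e\cdot q=1$ and $e\cdot p\ge1$. Let $\gamma$ be the angle between $p$ and $q$.

(a) We have $\|p-q\|^2\ge2\|q\|^{4/3}(1-\cos\gamma)$.

(b) If $\|q\|\le\sqrt2$ and $p\cdot(q-p)\ge-\|p\|\|q-p\|/\sqrt2$, then $\gamma\le\pi/2$.

*Proof:* Clearly $\gamma<\pi$, and we may assume $\gamma>0$. Let $\omega=(q-p)/\|q-p\|$. Define $\varphi,\psi\in(-\pi/2,\pi/2)$ by $\sin\varphi=\omega\cdot p/\|p\|$ and $\sin\psi=\omega\cdot q/\|q\|$. Then $\gamma=\psi-\varphi$. Since $\omega\cdot e\le0$,
$$\sin\psi\le\|q-e\|/\|q\|=\sqrt{1-\|q\|^{-2}}. \tag{7}$$
Under the hypotheses of (b), $\psi\le\pi/4$ and $\varphi\ge-\pi/4$. This proves (b).

The law of sines gives $\|p-q\|=\|q\|\sin\gamma/\cos\varphi$. Hence (a) is equivalent to
$$\cos^3(\gamma/2)\ge\cos^3\varphi\,/\,\|q\| .$$
If $\psi\le0$, this holds because $\gamma/2\le|\varphi|$ and $\|q\|\ge1$.

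If $\psi>0$, then $\cos\psi\ge1/\|q\|$ by (7). For $l\ge2$, Hölder's inequality and the power mean inequality give
$$3\gamma^l\le3(\psi+|\varphi|)^l\le\big(1+3^{1/(l-1)}\big)^{l-1}\big(\psi^l+3|\varphi|^l\big)\le2^l\big(\psi^l+3|\varphi|^l\big).$$
The Taylor series of $-\log\cos$ on $(-\pi/2,\pi/2)$ consists of even powers $l\geq2$ with positive coefficients. Summing yields $\cos^3(\gamma/2)\ge\cos\psi\cos^3\varphi$, as required. ∎

Call a quadratic $f(\xi)=\|\xi\|^2-2o\cdot\xi+f(0)$ *admissible* if $\|o\|^2+f(0)\le2$. We call $o$ its center.

**Lemma 5 (Power bound).** Let $\eta\ne0$. Let $f_i$ be finitely many admissible quadratics with centers $o_i$ and $f_i(\eta)=0$. Suppose that $\sum_i\pi_i(o_i-\eta)=t\eta$ for a probability vector $\pi$ and some $t\ge0$. If $f$ is admissible and $\{f\le0\}$ meets each $\{f_i\le0\}$, then
$$f(\eta)\le2(1+\|\eta\|^2)^{2/3}.$$

*Proof:* Write $f(\xi)=\|\xi-o\|^2-r^2$ with $r\ge0$. Admissibility means $\|o\|^2\le1+r^2/2$. Put
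$$F=f(\eta),\qquad u=o-\eta,\qquad u_i=o_i-\eta,\qquad y=1-\|\eta\|^2.$$
If $u\cdot\eta>0$, then $\|u\|\le\|o\|$ and $F\le1$. So assume $u\cdot\eta\le0$.

The ball $\{f_i\le0\}$ has radius $\|u_i\|$, and admissibility of $f_i$ reads $\|u_i\|^2+4u_i\cdot\eta\le2y$. Averaging gives $\sum_i\pi_i\|u_i\|^2\le2y$.

Since the balls meet, $\|u-u_i\|\le r+\|u_i\|$. Equivalently, $F\le2u\cdot u_i+2r\|u_i\|$. Averaging again gives
$$F\le2r\sqrt{2y}. \tag{8}$$
Also,
$$F\le\tfrac32\|o\|^2+3\|\eta\|^2-r^2\le\tfrac92-3y-\tfrac14r^2. \tag{9}$$

Let $\sigma=(1+\|\eta\|^2)^{1/3}$, so that $y=2-\sigma^3$. Suppose that $F>2\sigma^2$. Then (8) gives $y>0$ and $r^2>\sigma^4/(2y)$. By (9),
$$P:=(2-\sigma^3)(16\sigma^2+12-24\sigma^3)+\sigma^4<0 .$$
On the other hand, writing $\sigma=1+\tau$ with $\tau\ge0$ gives
$$P=5-48\tau+58\tau^2+264\tau^3+281\tau^4+128\tau^5+24\tau^6 .$$
The tangent lines at $\tau=1/6$ give $264\tau^3\ge22\tau-\frac{22}9$ and $270\tau^4\ge5\tau-\frac58$. Hence $P\ge58\tau^2-21\tau+\frac{139}{72}$. This quadratic is positive because $21^2<4\cdot58\cdot\frac{139}{72}$, a contradiction. ∎

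### B. Answering the Moving Defenders

The next lemma is the key step. When a coalition $M$ moves, a single heading answers every coalition that currently attains $V_k$, however it overlaps $M$.

**Lemma 6 (Common heading).** Suppose that $\alpha_i^2\le1/2$ for all $i$ and that $0<c=V_k(X;C)<\rho(x_A)$. Place the origin at $x_A$. For $|M|=k$, let $q$ be the point of $\mathcal R_M\cap\{\rho\le c\}$ nearest to $0$. Then
$$\nabla\rho(0)\cdot q/\|q\|\le-1/\sqrt2. \tag{10}$$
Moreover, let $\lambda\in\Lambda_k$ satisfy $W_\lambda=c$, and let $p$ be the point of $\mathcal R_\lambda$ nearest to $C$. Then $g_i(p)=0$ for $i\in\operatorname{supp}\lambda$, and
$$\frac{p\cdot q}{\|p\|\,\|q\|}\ \ge\ \sum_{i\in M}\lambda_i. \tag{11}$$

*Proof:* The attacker is uncaptured, since otherwise $c=\rho(x_A)$. By the definition of $c$, every $\mathcal R_S$ with $|S|\le k$ meets $\{\rho\le c\}$. In particular, $q$ exists. Since $[0,q]\subset\mathcal R_M$, we have $\rho(q)=c$. Put $e=-\nabla\rho(q)$.

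*Step 1: progress.* The Fritz John conditions at $q$ give nonnegative multipliers, not all zero, such that
$$\mu_0q+\tfrac12\sum_{i\in M}\mu_i\nabla g_i(q)=\mu e,\qquad \mu_ig_i(q)=0. \tag{12}$$
As $e\ne0$, we can normalize them by $\mu_0+\sum_i\mu_i=1$.

If $g_i(q)=0$, then $\frac12\nabla g_i(q)=q-\alpha_i^2(q-x_{D_i})$ is at distance $\alpha_i\|q\|$ from $q$. Thus $\|q-\mu e\|\le\|q\|/\sqrt2$, which implies $e\cdot q\ge\|q\|/\sqrt2$. Convexity of $\rho$ gives $\nabla\rho(0)\cdot q\le\nabla\rho(q)\cdot q=-e\cdot q$. This proves (10).

Rescale so that $e\cdot q=1$. Then $\|q\|\le\sqrt2$ and $\{\rho\le c\}\subset\{z:e\cdot z\ge1\}$.

*Step 2: the point $p$.* Let $S=\operatorname{supp}\lambda$. The set $\mathcal R_S\subset\mathcal R_\lambda$ meets $\{\rho\le c\}$, and it can do so only at $p$. Since $G_\lambda(p)=0$, it follows that $g_i(p)=0$ for all $i\in S$. Lemma 1 and the convexity of $\rho$ give
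$$\nabla G_\lambda(p)\cdot(q-p)\ge0. \tag{13}$$

Suppose that $k=1$ and $S=\{i\}$. If $M=S$, then $q=p$ and (11) holds. Otherwise (13) gives $p\cdot(q-p)\ge-\alpha_i\|p\|\|q-p\|$, and Lemma 4(b) proves (11). From now on let $k\ge2$.

*Step 3: admissible sections.* Parametrize the hyperplane $\Pi=\{z:e\cdot z=1\}$ by $z=e+\xi$ with $\xi\perp e$. Write $q=e+\eta$. Consider any function
$$g(z)=\|z\|^2-\sum_lt_l\|z-y_l\|^2,\qquad t_l\ge0,\quad t=\sum_lt_l\le\tfrac12 .$$
We claim that $f(\xi)=g(e+\xi)/(1-t)$ is admissible. Let $y_l'$ be the projection of $y_l$ onto $e^\perp$, and put $Y=\sum_lt_l\|y_l'\|^2$. The center of $f$ is $o=-\sum_lt_ly_l'/(1-t)$. Therefore
$$\|o\|^2\le\frac{tY}{(1-t)^2}\le\frac Y{1-t},\qquad f(0)\le\frac{1-Y}{1-t},$$
which proves the claim.

The claim applies to every $g_i$; call the resulting quadratic $f_i$ and its center $o_i$. With $t=1/2$, it also applies to
$$\hat g_j(z)=g_j(z)-\big(\tfrac12-\alpha_j^2\big)\|z-p\|^2\ \le\ g_j(z).$$

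*Step 4: a bound on each $\hat g_j(q)$.* We show that
$$2\hat g_j(q)\le2\|q\|^{4/3}\qquad(j\in I). \tag{14}$$
If $\eta=0$, this follows from admissibility. Otherwise, project (12) onto $e^\perp$ to obtain
$$\sum_{i\in M}\mu_i(1-\alpha_i^2)(o_i-\eta)=\mu_0\eta .$$
Some $\mu_i$ is positive, and $f_i(\eta)=0$ for every such $i$.

Since $k\ge2$, the convex set $\mathcal R_{\{i,j\}}$ contains both $0$ and a point of $\{\rho\le c\}$. It therefore meets $\Pi$, at a point where $g_i\le0$ and $\hat g_j\le0$. Apply Lemma 5 to the $f_i$ with $\mu_i>0$ and to $f(\xi)=2\hat g_j(e+\xi)$. As $\|q\|^2=1+\|\eta\|^2$, this gives (14).

*Step 5: conclusion.* The quadratic $\sum_j\lambda_j\hat g_j$ has leading coefficient $1/2$. It has the same value and gradient at $p$ as $G_\lambda$. Also, $\hat g_j(q)\le0$ for $j\in M$. Let $\gamma$ be the angle between $p$ and $q$. Lemma 4(a), (13) and (14) give, in turn,
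$$2\|q\|^{4/3}(1-\cos\gamma)\le\|q-p\|^2\le2\sum_j\lambda_j\hat g_j(q)\le2\|q\|^{4/3}\sum_{j\notin M}\lambda_j .$$
This is (11). ∎

**Lemma 7 (Attack strategy).** Suppose that $\alpha_i^2\le1/2$ for all $i$, and let $\ell>V_k(X^0;C)$. The attacker has a sampled feedback strategy that reaches $\{\rho\le\ell\}$ uncaptured against all defender controls satisfying (2).

*Proof:* *Step 1: an infinitesimal reply.* Consider a state as in Lemma 6 and a control value $d=(d_i)$ satisfying (2). The vector $(\|d_i\|)_{i\in I}$ is bounded entrywise by a convex combination $\sum_Mt_M\mathbf 1_M$ of indicators of $k$-element sets. Let $q_M$ be the points given by Lemma 6, and put
$$\bar a=\sum_Mt_M\,q_M/\|q_M\|\in\mathcal U .$$
For every maximizer $\lambda$ in (3), relations (4) and (11) give
$$b_\lambda\delta_\lambda\dot W_\lambda\le\|p\|\sum_i\lambda_i\|d_i\|-p\cdot\bar a\le0 .$$
Near the maximizers, $W_\lambda$ and its state gradient are jointly continuous in $(\lambda,X)$. By Danskin's theorem, the directional derivative of the maximum is the largest directional derivative among the maximizers. Together with (10), this shows that under the controls $(\bar a,d)$,
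$$\tfrac{d^+}{dt}V_k(X;C)\le0,\qquad \tfrac d{dt}\rho(x_A)\le-1/\sqrt2. \tag{15}$$

*Step 2: extremal shift.* We may assume $\rho_0:=\rho(x_A^0)>\ell$. Choose $c_0>V_k(X^0;C)$ and $\varepsilon\in(0,c_0)$ with $c_0+3\varepsilon\le\ell$. Extend the state to $Z=(X,\sigma,\tau)$, where $\sigma(t)=c_0$ and $\tau(t)=\rho_0-t/\sqrt2$. Write the dynamics as $\dot Z=\Phi(a,d)$, with $\|\Phi\|\le L$. The closed set
$$K=\{Z: V_k(X;C)\le\sigma,\ \rho(x_A)\le\tau\}$$
contains $Z(0)$.

At each time $t_l=l\Delta$, the attacker selects a point $\bar Z\in K$ nearest to $Z(t_l)$. Until $t_{l+1}$, it holds a heading $a_l$ that minimizes $(x_A(t_l)-\bar x_A)\cdot a$ over $a\in\mathcal U$.

Suppose that $\|Z(t_l)-\bar Z\|\le\varepsilon$ and $\rho(x_A(t_l))\ge\ell$. Then $\rho(\bar x_A)>\bar\sigma>0$. For each $d$ satisfying (2), there is an $\bar a\in\mathcal U$ with
$$\operatorname{dist}\big(\bar Z+t\,\Phi(\bar a,d),K\big)=o(t)\qquad(t\downarrow0).$$
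Indeed, if $V_k(\bar X;C)>0$, use (15) and increase $\sigma$ and $\tau$ by $o(t)$. If $V_k(\bar X;C)=0$, the first constraint is slack and $\bar a=-\nabla\rho(\bar x_A)$ works.

Since $\bar Z$ is a nearest point, $(Z(t_l)-\bar Z)\cdot\Phi(\bar a,d)\le0$. By the choice of $a_l$, the same holds with $a_l$ in place of $\bar a$, for every $d$. Integrating over $[t_l,t]$ with $t\le t_{l+1}$ gives
$$\operatorname{dist}^2(Z(t),K)\le\operatorname{dist}^2(Z(t_l),K)+L^2(t-t_l)^2. \tag{16}$$

*Step 3: arrival.* Let $T=\sqrt2\rho_0$. The states within distance $\varepsilon$ of those reachable by time $T$ lie in a compact set. Choose $\varepsilon'\in(0,\varepsilon]$ so that, on this set, $V_k(\cdot\,;C)$ varies by at most $\varepsilon$ over distances at most $\varepsilon'$. Choose $\Delta$ with $L^2\Delta T\le\varepsilon'^2$.

By (16) and induction, $\operatorname{dist}(Z(t),K)\le\varepsilon'$ for $t\le T$, up to and including the first time at which $\rho(x_A)=\ell$. During this period,
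$$V_k(X(t);C)\le c_0+2\varepsilon<\rho(x_A(t))\le\rho_0-t/\sqrt2+2\varepsilon .$$
The strict inequality excludes capture. The last inequality forces arrival before time $T$. ∎

### C. Fast Defenders

**Theorem 1 (Switching gains nothing).** Suppose that Assumptions 1–3 hold and that $v_i\ge\sqrt2$ for all $i$. Then the relay game has the value
$$V_k=\max_{|S|=k}\operatorname{dist}(\mathcal R_S,\Omega),$$
where the sets $\mathcal R_S$ are taken at the initial state. A fixed maximizing coalition secures this value, and it wins if $V_k>0$. If every $\mathcal R_S$ with $|S|=k$ meets the interior of $\Omega$, the attacker wins against all defender controls satisfying (2).

*Proof:* Lemma 2 gives the statements about the defenders and shows that the value is at least $V_k$. Lemma 7, with $C=\Omega$ and $\ell\downarrow V_k$, gives the reverse inequality.

For the last statement, choose a point of $\mathcal R_S\cap\operatorname{int}\Omega$ for each $S$, and let $C$ be the convex hull of these points. Then $V_k(X^0;C)=0$, and $\{\rho\le\ell\}\subset\Omega$ for small $\ell>0$. Apply Lemma 7. ∎

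In the remaining states, the attacker can come arbitrarily close to $\Omega$, while a fixed coalition can keep it out of the interior. These states form the barrier.

**Corollary 1 (Barrier for a half-space).** Let $\Omega=\{z:z_n\le0\}$ and $v_i\ge\sqrt2$ for all $i$. Let $x_i\in\mathbb R^{n-1}$ consist of the first $n-1$ coordinates of $x_{D_i}^0$, and define
$$H_k(\xi)=\min_{\lambda\in\Lambda_k}\Big[\sum_i\lambda_i\alpha_i^2\big\|x_{D_i}^0-(\xi,0)\big\|^2+\frac1{b_\lambda}\Big\|\sum_i\lambda_i\alpha_i^2(x_i-\xi)\Big\|^2\Big].$$
An attacker starting at $(\xi,h)$ with $h>0$ wins the relay game if $h^2<H_k(\xi)$. It loses if $h^2>H_k(\xi)$.

*Proof:* The minimum of $G_\lambda$ on $\mathcal T$ is $h^2$ minus the bracket. If this minimum is positive for some $\lambda\in\Lambda_k$, then $\mathcal R_\lambda$ lies strictly above $\mathcal T$, and $V_k>0$. If it is negative for all $\lambda\in\Lambda_k$, the minimax theorem gives, for each $|S|=k$, a point of $\mathcal T$ where $g_i<0$ for all $i\in S$. Then each $\mathcal R_S$ meets $\operatorname{int}\Omega$. Theorem 1 applies in both cases. ∎

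**Remark 1.** For $k=2$ and equal speeds, the minimum over weights on one pair describes the barrier that [2, Theorem 1] gives in closed form. The relay barrier is the lower envelope of these surfaces over all pairs.

### D. Slower Defenders

**Theorem 2 (One switch can win).** Let $n\ge2k$ and $1<v^2<1+1/\sqrt{2k-1}$. There is a half-space game with $2k$ defenders of speed $v$ in which every $\mathcal R_S$ with $|S|=k$ meets $\operatorname{int}\Omega$, yet the defenders win the relay game with at most one switch. In particular, for $k=1$ the constant $\sqrt2$ in Theorem 1 is sharp in every dimension $n\ge2$.

*Proof:* Use Lemma 3 with $N=2k$, $\kappa=1/(2k-1)$, $s=v^2-1$ and $b^2=s(s+1)/(s+\kappa)$. By (5), $g_i(p_S)=0$ for all $i\in S$. The ball $\mathcal R_\lambda$ with uniform weights on $S$ touches $\mathcal T$ from above at $p_S$. Since $s^2<\kappa$,
$$\|p_S\|^2=\frac{\kappa(s+1)}{s(s+\kappa)}>1 .$$
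Fix $S$ and let $S'$ be its complement, so that $p_{S'}=-p_S$. The unit vectors $a_S,a_{S'}$ from $x_A^0=e_n$ toward these two points satisfy $a_S\cdot a_{S'}<0$.

Let the members of $S$ run toward $p_S$ at full speed for a short time $\tau$. The attacker's displacement is $\tau a$ for some $a\in\mathcal U$. Apply (4) with $C=\{z_n\le-1\}$. The lowest points of the weighted balls of $S$ and $S'$ now have heights
$$c_1\tau(1-a_S\cdot a)+O(\tau^2)\qquad\text{and}\qquad-c_1\tau\,a_{S'}\cdot a+O(\tau^2),$$
where $c_1>0$ and the errors are uniform in $a$.

The first leading term is positive unless $a=a_S$, and in that case the second is positive. By compactness of $\mathcal U$, there is a $c_2>0$ such that, for all small $\tau$, one of the heights is at least $c_2\tau$. The corresponding coalition then plays as in Lemma 2.

For small $\tau$, this wins the game with target $\Omega=\{z_n\le c_2\tau/2\}$. The interior of this target contains every $p_S$. ∎

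## V. Trading Number for Speed

This section addresses Problem 2. We use the following adaptation of Henk's inequality [13] to balls of different radii. For a quadratic $Q(\zeta)=b\|\zeta\|^2-2l\cdot\zeta+c$, put $D(Q)=\|l\|^2-bc$. When $b>0$, the function $Q$ takes a negative value exactly when $D(Q)>0$.

**Lemma 8 (Discriminant inequality).** Let $1\le k<N$ and $\kappa=\kappa_{N,k}$. Let $Q_1,\dots,Q_N$ be such quadratics with positive leading coefficients. Suppose that any $k$ of them are negative at a common point. Then every nonzero $\lambda\ge0$ satisfies
$$(1-\kappa)\,D\Big(\sum_i\lambda_iQ_i\Big)+\kappa\Big(\sum_i\lambda_i\sqrt{D(Q_i)}\Big)^2>0. \tag{17}$$

*Proof:* See the Appendix. ∎

For $k<n$, let $\kappa=\kappa_{n,k}$ and define $w(v)>v$ by
$$w(v)^2=\frac{v^2+1+\sqrt{(v^2-1)^2+4\kappa v^2}}2 .$$
In terms of $\alpha=1/v$ and $\beta=1/w(v)$, this reads
$$\alpha^2=\beta^2\Big(1+\frac{\kappa\beta^2}{1-\beta^2}\Big). \tag{18}$$

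**Theorem 3 (Sharp exchange rate).** Suppose that Assumptions 1–3 hold and that $k<n$.

(a) *(Sufficiency).* Let $V_k^+$ denote $V_k$ after each speed $v_i$ is replaced by $w(v_i)$. Then $V_k^+\ge V_m$.

(b) *(Sharpness for fixed coalitions).* Let $v>1$ and $1<w'<w(v)$. There is a half-space game won by $n$ defenders of speed $v$ in which, at speed $w'$, every $\mathcal R_S$ with $|S|=k$ meets $\operatorname{int}\Omega$.

(c) *(Sharpness for relays).* If also $v^2>2/(1+\kappa)$, this game can be chosen so that the attacker wins the relay game at speed $w'$. The condition holds whenever $k=1$ or $v\ge\sqrt2$.

*Proof:* *Part a.* Suppose that $V_k^+<V_m$. Take $C=\Omega$, and let $p\in\mathcal R_I$ be nearest to $\Omega$ at the original speeds. By the KKT conditions and the conic Carathéodory theorem, $-\nabla\rho(p)$ is a nonnegative combination of at most $n$ gradients $\nabla g_i(p)$ with $g_i(p)=0$. Repeating defenders if necessary, label these $1,\dots,n$. Normalize the coefficients to a probability vector $\lambda$.

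Let $E=\nabla\rho(p)^\perp$. The hyperplane $p+E$ supports $\mathcal R_I$. The interior point $x_A^0$ lies strictly on one side, and $\{\rho<V_m\}$ lies strictly on the other. At the increased speeds, the AS of any $k$ defenders meets the latter set and contains $x_A^0$ in its interior. Its interior therefore meets $p+E$.

Normalize $x_A^0=0$ and $\|p\|=1$, and let $u$ be the projection of $p$ onto $E$. For $\zeta\in E$,
$$g_i(p+\zeta)=(1-\alpha_i^2)\|\zeta\|^2-2l_i\cdot\zeta,$$
where $l_i+u$ is the projection of $\alpha_i^2(p-x_{D_i}^0)$ onto $E$. Consequently
$$\|l_i+u\|\le\alpha_i,\qquad\sum_i\lambda_il_i=0. \tag{19}$$

Let $\beta_i=1/w(v_i)$ and $\epsilon_i=\kappa\beta_i^2/(1-\beta_i^2)$, so that $\alpha_i^2=\beta_i^2(1+\epsilon_i)$. At the increased speed, the ball of defender $i$ is $\{z:g_i(z)+\epsilon_i\|z\|^2\le0\}$. On $p+E$, its defining function is
$$Q_i(\zeta)=b_i\|\zeta\|^2-2(l_i-\epsilon_iu)\cdot\zeta+\epsilon_i,\qquad b_i=1-\alpha_i^2+\epsilon_i=1-(1-\kappa)\beta_i^2 .$$
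These quadratics satisfy the hypotheses of Lemma 8 with $N=n$.

We have $b_i\epsilon_i=\kappa\alpha_i^2$ and $\epsilon_i<b_i$, so $\epsilon_i^2<\kappa$. Expanding $l_i-\epsilon_iu=(l_i+u)-(1+\epsilon_i)u$ and using (19) gives
$$\frac{D(Q_i)}{1+\epsilon_i}\le(1-\kappa)\beta_i^2-2l_i\cdot u-(1-\epsilon_i)\|u\|^2 .$$
Put $B=\sum_i\lambda_i\beta_i^2$ and $\bar\epsilon=\sum_i\lambda_i\epsilon_i$. The Cauchy–Schwarz inequality and (19) yield
$$\Big(\sum_i\lambda_i\sqrt{D(Q_i)}\Big)^2\le(1+\bar\epsilon)\big[(1-\kappa)B-(1-\bar\epsilon)\|u\|^2\big].$$
By (19) again,
$$D\Big(\sum_i\lambda_iQ_i\Big)=\bar\epsilon^2\|u\|^2-\big(1-(1-\kappa)B\big)\bar\epsilon .$$
The left side of (17) is therefore at most
$$(\bar\epsilon^2-\kappa)\|u\|^2-(1-\kappa)\big[(1-B)\bar\epsilon-\kappa B\big].$$
Here $\bar\epsilon^2<\kappa$. Jensen's inequality for $t\mapsto t/(1-t)$ gives $\bar\epsilon\ge\kappa B/(1-B)$. The expression is thus nonpositive, contradicting (17).

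*Part b.* Use Lemma 3 with $N=n$ and $b=v$. At speed $v$, the average of (6) over all defenders is $s\|z\|^2$. Hence $\mathcal R_I\subset\{z_n\ge0\}$, and the team wins for every target $\{z_n\le-\varepsilon\}$ with $\varepsilon>0$.

At speed $w'$, the second quantity in (5) becomes
$$w'^2-v^2\Big(1+\frac{\kappa}{w'^2-1}\Big).$$
It increases with $w'$ and vanishes at $w(v)$ by (18), so it is negative. Each $p_S\in\mathcal T$ is then interior to $\mathcal R_S$. Any sufficiently small $\varepsilon$ gives the required game.

*Part c.* By (18), the hypothesis is equivalent to $w(v)>\sqrt2$. Apply Part b and Theorem 1 at the speed $\max\{w',\sqrt2\}$. The resulting attacker strategy also wins against slower defenders. ∎

**Remark 2.** For $k=1$, the formula is $w(v)=\sqrt{v^2+1}$ in every dimension. In general $\kappa_{n,k}\le1/k$, so the required increase is bounded independently of the dimension and of the size of the team.

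## VI. Three-Dimensional Illustrative Example

Take $n=3$, $\Omega=\{z_3\le0\}$ and $v=2$, the speed ratio used in the example of [2]. Place three defenders on $\mathcal T$ at the vertices of an equilateral triangle with center $0$ and circumradius $2$. Let the attacker start at $(0,0,h)$. Corollary 1 and Theorem 3 give the following figures.

| Defenders allowed to move | Barrier height $\sqrt{H_k(0)}$ | Speed that brings the barrier to height $1$ |
|---|---|---|
| $k=3$ | $1$ | $2$ |
| $k=2$ | $\sqrt{13/12}\approx1.041$ | $\sqrt{(5+\sqrt{13})/2}\approx2.074$ |
| $k=1$ | $\sqrt{4/3}\approx1.155$ | $\sqrt5\approx2.236$ |

At $h=1.02$, the three defenders win if all may move, and any straight attack is stopped by just one of them. If only two may move at a time, the attacker wins by Lemma 7, however often the moving pair changes.

For $k=2$ and any dimension, $w(2)<\sqrt{(5+\sqrt{17})/2}<2.136$. This is the $6.8\%$ quoted in Section I.

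## VII. Conclusion

When every defender is at least $\sqrt2$ times as fast as the attacker, the relay game for a convex target has the value of its best fixed coalition. Solutions of small games, such as those of [2], then give the exact barrier for a team of any size under the relay constraint. For all faster defenders, (18) gives the sharp speed increase with which a fixed coalition replaces the team.

The least speed at which switching becomes useless is determined here only for $k=1$. For $k\ge2$ and $n\ge2k$, Theorems 1 and 2 place it between $\big(1+1/\sqrt{2k-1}\big)^{1/2}$ and $\sqrt2$. Its exact value, and the barrier below it, remain open.

## Appendix: Proof of Lemma 8

We first prove the Euclidean fact underlying Henk's inequality. *If $0$ lies in the convex hull of at most $N$ unit vectors $u_i$, then some convex combination of at most $k$ of them has squared norm at most $\kappa_{N,k}$.*

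Let $\mu_j$ be the least norm of a convex combination of at most $j$ of the vectors, so that $\mu_N=0$. Let $o$ attain $\mu_j$, where $j\ge2$. If $o$ uses fewer than $j$ vectors, then $\mu_{j-1}=\mu_j$.

Otherwise, minimality gives $o\perp u_i-o$ and $\|u_i-o\|^2=1-\mu_j^2$ for each vector used. Delete a vector $u_i$ of weight $t\le1/j$ and renormalize. This produces the point $o-\frac t{1-t}(u_i-o)$. In both cases,
$$1-\mu_{j-1}^2\ge(1-\mu_j^2)\Big(1-\frac1{(j-1)^2}\Big).$$
Iterating over $j=N,\dots,k+1$ gives $1-\mu_k^2\ge\frac{N(k-1)}{k(N-1)}=1-\kappa_{N,k}$, as claimed.

Now consider (17). Each $D(Q_i)$ is positive, so by rescaling we may assume that $D(Q_i)=1$ and that $\lambda$ is a probability vector. Choose $\lambda$ to minimize $D(P)$, where $P=\sum_i\lambda_iQ_i$, and write $D(P)=-\gamma$. We must show that $(1-\kappa)\gamma<\kappa$. This is clear if $\gamma\le0$, so assume $\gamma>0$.

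The quadratic form $D$ on the coefficients $(b,l,c)$ is nondegenerate and has exactly one negative direction. Since $D(P)<0$, it is positive definite on the $D$-orthogonal complement $P^\perp$.

Let $\langle\cdot,\cdot\rangle$ be the associated bilinear form. By minimality, $\langle Q_i,P\rangle=-\gamma$ for all $i\in\operatorname{supp}\lambda$. For these indices, the vectors $U_i=Q_i-P$ satisfy
$$U_i\in P^\perp,\qquad D(U_i)=1+\gamma,\qquad\sum_i\lambda_iU_i=0 .$$
By the fact above, some convex combination $U$ of at most $k$ of them has $D(U)\le\kappa(1+\gamma)$.

The quadratic $P+U$ is a convex combination of at most $k$ of the $Q_i$, so it takes a negative value. Therefore
$$0<D(P+U)\le\kappa(1+\gamma)-\gamma,$$
which is the required inequality. ∎

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] R. Yan, Z. Shi, and Y. Zhong, "Guarding a subspace in high-dimensional space with two defenders and one attacker," arXiv:1904.01113, 2019.

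[3] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075, 2021.

[4] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[5] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[6] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," arXiv:1909.11881, 2019.

[7] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[8] E. Bakolas and P. Tsiotras, "Relay pursuit of a maneuvering target using dynamic Voronoi diagrams," *Automatica*, vol. 48, no. 9, pp. 2213–2220, 2012.

[9] M. Casini and A. Garulli, "Switching pursuit strategies for multi-pursuer single-evader games," *Systems & Control Letters*, vol. 206, 106284, 2025.

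[10] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[11] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[12] J. M. Danskin, *The Theory of Max-Min*. Springer, 1967.

[13] M. Henk, "A generalization of Jung's theorem," *Geometriae Dedicata*, vol. 42, pp. 235–240, 1992.

[14] R. Brandenberg and S. König, "No dimension independent core-sets for containment under homothetics," arXiv:1010.4229, 2010.

[15] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," arXiv:1806.08725, 2018.
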